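\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\DB}{\mathrm{Data\ bias}}
\newcommand{\VA}{\mathrm{Variance}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization Error and the Optimal Number of\\
Hidden Units in Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

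\begin{document}
\maketitle

\begin{abstract}
\noindent
We compute the model error, data bias and variance of a restricted Boltzmann machine trained by maximum likelihood. The data come from a teacher machine with finitely many strong and weak hidden units. The formulas are exact to leading order when first the sample size $D$ and then the number $N$ of visible units tend to infinity. They are governed by a noise floor $\epsilon=N\log N/(2D)$, which exceeds Akaike's cost of a hidden unit by the factor $\log N$. The student learns, as far as it has room, the teacher units whose Kullback--Leibler contribution exceeds $\epsilon$. Each of its remaining units fits noise and adds $\epsilon$ to the variance. The teacher units that it has room for but cannot find make up the data bias. The optimal number of hidden units is therefore the number of teacher units above the floor. Penalized likelihood has a sharp transition at the penalty $\log N$ per parameter, and Akaike's criterion selects the largest candidate with probability tending to one. The proof rests on a sharp entropy bound for the tangent cone of the model at a singular point.
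\end{abstract}

\medskip
\noindent
\textbf{Keywords:} Generalization error; restricted Boltzmann machine; bias--variance decomposition; singular models; metric entropy; model selection; phase transitions.

\section{Introduction}

A generative model with too few hidden units misses part of the data distribution, and one with too many fits sampling noise. In a regular model the balance is given by Akaike's calculation \cite{Akaike}: with $D$ samples, each parameter adds $1/(2D)$ to the Kullback--Leibler generalization error (GE). That calculation does not apply to hidden units, because the weights of a superfluous unit are not identifiable.

Kim, Lee, Jo and Baek \cite{KLJB} found numerically that the GE of a restricted Boltzmann machine (RBM) is U-shaped in the number of hidden units. Kim \cite{Kim} refined their description to
\begin{equation}
\GE=\ME+\DB+\VA ,
\label{eq:decomp}
\end{equation}
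where ME is the model error. For a fully visible Gaussian model, that paper evaluates the three terms and locates the optimal rank by a cutoff at a prescribed noise floor. RBMs lie outside its analysis, since their visible marginals are not e-flat. Two questions thus remain for the model in which the tradeoff was observed:
\begin{enumerate}
\item[(Q1)] What are the three components for an RBM trained by maximum likelihood?
\item[(Q2)] Is the optimal number of hidden units given by a cutoff, and what sets its level?
\end{enumerate}

We answer both in a teacher--student setting. It is classical that maximum likelihood at a singular point reduces to a Gaussian problem on a cone \cite{Chernoff,DG,Drton,Watanabe}. The difficulty is to solve that problem. This has been done for linear networks \cite{Fukumizu} and for a cone model \cite{APO}. For RBMs, singular learning theory has concentrated on the Bayesian error \cite{Aoyagi}, and the recent solvable theory of spherical Boltzmann machines \cite{Tulinski} concerns fully visible models. That unidentifiable parameters can inflate a likelihood ratio without bound goes back to Hartigan \cite{Hartigan}.

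The closest quantitative results concern tensors. For one hidden unit and uniform data, the Gaussian problem is a variant of the injective norm of a random $2\times\dots\times2$ tensor, whose order $\sqrt{N\log N}$ is known \cite[\S8.5]{AS}. Our cutoff is analogous to the threshold for a rank-one spike in a Gaussian tensor \cite{PWB}. With several units a further problem appears. A machine with $K$ hidden units is a mixture of $2^K$ product distributions, whose deviations from the teacher can cancel to high order. Such cancellations were analysed for location mixtures with bounded parameters in \cite{GvH,DWYZ}. We need to control them for unbounded weights, without losing a constant factor. Our contributions are the following.

\paragraph{(i) Closed-form decomposition and optimal size.}
Let $N$ be the number of visible units and put
\begin{equation}
\Delta:=N\log N,\qquad \epsilon:=\frac{\Delta}{2D}.
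\label{eq:floor}
\end{equation}
The teacher has $K_0$ strong units, together with weak units that contribute divergences $s_1\epsilon>s_2\epsilon>\cdots$. Let $k_*$ of the $s_j$ exceed $1$. For a student with $K_0+k$ units, Theorem~\ref{thm:main} gives
\[
\ME\simeq\epsilon\sum_{j>k}s_j,\qquad
\DB\simeq\epsilon\sum_{k_*<j\le k}s_j,\qquad
\VA\simeq\epsilon\,(k-k_*)_+ .
\]
The optimum is $K_0+k_*$. The floor $\epsilon$ is generated by the model itself, and it is $\log N$ times the value predicted by counting parameters.

\paragraph{(ii) Three regimes of model selection.}
Depending on its penalty, a penalized likelihood criterion retains every available unit, retains the sufficiently strong ones, or discards all weak units (Proposition~\ref{prop:phase}). Akaike's criterion falls in the first regime and Schwarz's in the last. A penalty just above $\log N$ per parameter finds the optimum.

\paragraph{(iii) The entropy bound behind the proof.}
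Lemma~\ref{lem:entropy} shows that each student unit not tied to a teacher unit contributes at most $\Delta/2$ to the metric entropy of the tangent cone. Everything else, including all cancellations, contributes $O(N\log\log N)$.

\medskip
Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:cone} expresses (\ref{eq:decomp}) through the tangent cone. Section~\ref{sec:rbm} proves the main results and two partial extensions, to wide machines and to polynomial sample sizes. Section~\ref{sec:it} interprets the floor in terms of coding, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Visible configurations are $v\in\{-1,1\}^N$, and $|\cdot|$ is the Euclidean norm of a vector. The product distribution with fields $\theta\in\R^N$ is $Q_\theta(v)=\prod_i e^{\theta_iv_i}/(2\cosh\theta_i)$. Its mean is $\tanh\theta$. An RBM with $K$ hidden units is
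\begin{equation}
Q(v)\propto e^{b\cdot v}\prod_{j=1}^K\big(1+e^{c_j+u_j\cdot v}\big),
\quad\text{so that}\quad
Q=\sum_{h\in\{0,1\}^K}q_hQ_{\theta_h},\quad \theta_h=b+\sum_jh_ju_j .
\label{eq:rbm}
\end{equation}
It has $p_K=N+K(N+1)$ parameters, and $\M_K$ is the closure of this family. In the variables $e^{2b_i}$, $e^{2u_{ji}}$ and $e^{c_j-\sum_iu_{ji}}$, the distribution $Q$ is proportional to a polynomial $\widetilde Q$ of degree at most $p_K$. In particular $\M_K$ is semialgebraic.

\subsection{Generalization error and its components}

Each dataset $m$ consists of $D$ independent samples from a distribution $P_D$. The trained model $Q^m$ is any maximizer of the likelihood over $\{Q\in\M_K:\min_vQ(v)\ge1/D\}$. The constraint only keeps expectations finite. In our setting it is active with probability exponentially small in $D$.

Following \cite{Kim}, let $\bar Q\propto\exp\langle\log Q^m\rangle_m$ be the e-mixture of the trained models, and put
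\begin{align*}
\GE&=\big\langle\KL(P_D\|Q^m)\big\rangle_m, &
\ME&=\min_{Q\in\M_K}\KL(P_D\|Q),\\
\VA&=\big\langle\KL(\bar Q\|Q^m)\big\rangle_m, &
\DB&=\KL(P_D\|\bar Q)-\ME .
\end{align*}
With this algebraic form of the data bias, (\ref{eq:decomp}) holds for every model \cite{Heskes,Kim}.

\subsection{Standard tools}

Let $\cN(S,x)$ be the largest number of points of $S$ with pairwise distances greater than $x$. A maximal such set is an $x$-net of $S$. We use the following facts.

\begin{enumerate}
\item[(F1)] \emph{Gaussian suprema} \cite{LT}. Let $Z$ be a standard Gaussian vector. The variance of $\sup_{t\in S}\ip Zt$ is at most $\sup_S\|t\|^2$. Dudley's inequality states that
\[
\E\sup_{t,t'\in S,\ \|t-t'\|\le\eta}\ip Z{t-t'}\le C\int_0^\eta\sqrt{\log\cN(S,x)}\,dx .
\]
By the Sudakov--Fernique inequality, $n\to\infty$ points with pairwise squared distances at least $2-o(1)$ satisfy $\E\max_t\ip Zt\ge(1-o(1))\sqrt{2\log n}$.

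\item[(F2)] \emph{Hypercontractivity} \cite[Ch.~10]{OD}. Let $\|\vartheta\|_\infty\le B$, let $\chi_i=(v_i-\tanh\vartheta_i)\cosh\vartheta_i$, and expand $\varphi=\sum_A\hat\varphi(A)\prod_{i\in A}\chi_i$ in this orthonormal basis of $L^2(Q_\vartheta)$. Then $\|\varphi\|_{L^4(Q_\vartheta)}^2\le\sum_AC_B^{|A|}\hat\varphi(A)^2$.

\item[(F3)] \emph{Kolmogorov--Rogozin inequality} \cite{Rogozin}. If $\|\vartheta\|_\infty\le B$, the $Q_\vartheta$-probability that $y\cdot v$ lies in a given interval of length $\lambda\ge1$ is at most $C_B\lambda\,(\sum_i\min\{1,y_i^2\})^{-1/2}$.

\item[(F4)] \emph{Warren's bound} \cite{Warren}. Any $n\ge p$ real polynomials of degree at most $q$ in $p$ variables realize at most $(4eqn/p)^p$ sign patterns in $\{-,+\}^n$.

\item[(F5)] \emph{Chernoff regularity} \cite{Drton}. If $\M$ is semialgebraic and $P\in\M$, then $\sqrt D(\M-P)$ converges to a closed cone $T$, the tangent cone. That is, limit points of sequences $f_D\in\sqrt D(\M-P)$ lie in $T$, and every point of $T$ is the limit of such a sequence.
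\end{enumerate}

Warren's bound gives a crude covering estimate of a familiar kind.

\begin{lemma}
\label{lem:poly}
Let $\Phi$ be a polynomial map of degree at most $q$ from $\R^p$ to a Euclidean space, and let $S$ be the closure of its set of directions $\Phi/\|\Phi\|$. Then $\cN(S,x)\le(90q/x)^{2p}$ for $0<x\le1$.
\end{lemma}

\begin{proof}
Take $M$ directions at pairwise distances greater than $x$. A random hyperplane through the origin separates a given pair with probability at least $x/\pi$. Hence some $n=\lceil(2\pi/x)\log M\rceil+p$ hyperplanes separate all pairs and contain none of the points. By (F4), $y=(\log M)/p$ satisfies $y\le\log(8\pi eq/x)+\log(1+y)$. Now use $\log(1+y)\le y/2+1/5$.
\end{proof}

\section{Three-component decomposition at a singular point}
\label{sec:cone}

In this section $N$ and $K$ are fixed and $P\in\M_K$ is strictly positive. Functions on the cube carry the Fisher inner product
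\[
\ip f{f'}=\sum_v\frac{f(v)f'(v)}{P(v)},
\]
with norm $\|\cdot\|$. By Cauchy--Schwarz, $\sum_v|f(v)|\le\|f\|$. Let $T$ be the tangent cone of $\M_K$ at $P$, and let $Z$ be a standard Gaussian vector in the subspace $\sum_vf(v)=0$.

Suppose that $P_D=P+f^*/\sqrt D+O(1/D)$, and put $Y=f^*+Z$. Let $\Pi$ be the point of $T$ nearest to $Y$. It is almost surely unique, because nearest points in a closed set are unique outside a Lebesgue null set. It maximizes
\[
\Psi(f):=2\ip Yf-\|f\|^2
\]
over $T$. Since $T$ is a cone,
\begin{equation}
\Psi(\Pi)=\|\Pi\|^2,\qquad \|\Pi\|=\sup_{t\in T,\ \|t\|\le1}\ip Yt .
\label{eq:sup}
\end{equation}
Finally, let $\Lambda_K=\sup_{Q\in\M_K}\sum_{n\le D}\log(Q/P)(v^n)$, where $v^1,\dots,v^D$ are the samples. The following is Chernoff's reduction \cite{Chernoff}, applied to each component.

\begin{proposition}
\label{prop:limit}
As $D\to\infty$, we have $2\Lambda_K\to\|\Pi\|^2$ in law, and
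\[
2D\,\ME\to\dist(f^*,T)^2,\quad
2D(\ME+\DB)\to\|\E\Pi-f^*\|^2,\quad
2D\,\VA\to\E\|\Pi-\E\Pi\|^2 .
\]
\end{proposition}

\begin{proof}
Let $\hat P$ be the empirical distribution. Then $Y_D=\sqrt D(\hat P-P)$ converges in law to $Y$ and has bounded moments. For large $D$ the distribution $P$ is admissible, so
\[
\KL(\hat P\|Q^m)\le\KL(\hat P\|P)\le\|\hat P-P\|^2 .
\]
By Pinsker's inequality, $f_D=\sqrt D(Q^m-P)$ satisfies $\|f_D\|\le C_P\|Y_D\|$. Thus $Q^m\ge P/2$ outside an event of exponentially small probability. That event is negligible in all expectations, because $|\log Q^m|\le\log D$.

Twice the log-likelihood ratio of $P+f/\sqrt D$ to $P$ equals $2\ip{Y_D}f-\|f\|^2+o(1)$, uniformly for bounded $f$ and $Y_D$. Realize $Y_D\to Y$ almost surely. By (F5), every limit point of $f_D$ maximizes $\Psi$ on $T$, so $f_D\to\Pi$, and the moments converge as well. The same argument applies to the unconstrained maximizer and gives the limit of $\Lambda_K$.

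Next, $2D\,\KL(P_D\|P+f/\sqrt D)\to\|f-f^*\|^2$ uniformly for bounded $f$. The left side is $O(1+\|f\|^2)$ whenever $P+f/\sqrt D\ge P/2$. Hence $2D\,\GE\to\E\|\Pi-f^*\|^2$. The minimizer defining ME is within $O(D^{-1/2})$ of $P$, again by Pinsker, so (F5) gives the limit of ME. Finally,
\[
\langle\log Q^m\rangle_m=\log P+D^{-1/2}\big(\E\Pi/P+o(1)\big),
\]
so $\sqrt D(\bar Q-P)\to\E\Pi$. This gives the second limit, and (\ref{eq:decomp}) gives the third.
\end{proof}

Let $\cS$ be the set of unit vectors in $T$. Since $Q-P$ is a positive multiple of $\widetilde Q-(\sum_v\widetilde Q(v))P$, Lemma~\ref{lem:poly} and (F1) give, for $p_K\ge2$,
\begin{equation}
\log\cN(\cS,x)\le2p_K\log(90p_K/x),\qquad
\E\Big(\sup_{t\in\cS}\ip Zt\Big)^2\le Cp_K\log p_K .
\label{eq:crude}
\end{equation}
This bound does not distinguish units that are needed from units that are spare.

\section{An analytically tractable model: the teacher--student RBM}
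\label{sec:rbm}

\subsection{Setup and main result}

Fix $B\ge1$, integers $K_0,r\ge0$, and numbers $s_1>\dots>s_r>0$, none equal to $1$. Put $s_j=0$ for $j>r$, and $k_*=\#\{j:s_j>1\}$.

For each large $N$, the strong part of the teacher is an RBM with $K_0$ hidden units. As in (\ref{eq:rbm}), write it as $P=\sum_a\pi_aP_a$ with $P_a=Q_{\vartheta_a}$. The weak units have weight vectors $w_1,\dots,w_r$. We assume:
\begin{enumerate}
\item[(A1)] $\|\vartheta_a\|_\infty\le B$ for all $a$.
\item[(A2)] $\pi_a\ge1/B$ for all $a$.
\item[(A3)] If $K_0\ge1$, then $P$ is not a mixture of $2^{K_0-1}$ product distributions.
\item[(A4)] $\|w_j\|_\infty\le B$, and $\dist\big(\sum_j\alpha_jw_j,\operatorname{span}\{\vartheta_a\}\big)^2\ge N|\alpha|^2/B$ for all $\alpha\in\R^r$.
\end{enumerate}
The simplest example is uniform $P$ with independent random sign vectors $w_j$. Condition (A2) can be arranged by the choice of hidden biases when the strong weight vectors have bounded Euclidean norms, or disjoint supports.

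Condition (A3) says that all strong units are needed. It holds for almost all parameters once $N\ge2K_0$. Indeed, view $P$ as a matrix whose rows are indexed by the first $K_0$ spins. Its rank is $2^{K_0}$ when unit $j$ is joined only to spins $j$ and $K_0+j$, and hence generically.

For $w\in\R^N$ define
\[
g_w(v)=\frac{e^{w\cdot v}}{(\E_Pe^{2w\cdot v})^{1/2}},\qquad f_w=P\cdot(g_w-\E_Pg_w).
\]
The data distribution is the RBM with $K_0+r$ hidden units
\begin{equation}
P_D\propto P\prod_{j=1}^r\big(1+\sqrt{2s_j\epsilon}\;g_{w_j}\big),
\qquad\text{for which}\qquad
f^*=\sum_{j=1}^r\sqrt{s_j\Delta}\,f_{w_j}.
\label{eq:teacher}
\end{equation}
We write $x\simeq y\epsilon$ if $\lim_{N\to\infty}\lim_{D\to\infty}x/\epsilon=y$. By Lemma~\ref{lem:spare} below, deleting the $j$th factor changes $P_D$ by a divergence $\simeq s_j\epsilon$. This is the scale on which model error and sampling error compete.

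\begin{theorem}[Decomposition and optimal cutoff]
\label{thm:main}
Assume (A1)--(A4). For every fixed $k\ge0$, the RBM with $K=K_0+k$ hidden units trained by maximum likelihood satisfies
\begin{equation}
\ME\simeq\epsilon\sum_{j>k}s_j,\qquad
\DB\simeq\epsilon\sum_{k_*<j\le k}s_j,\qquad
\VA\simeq\epsilon\,(k-k_*)_+ .
\label{eq:main}
\end{equation}
For $K<K_0$, the ratio $\GE/\epsilon$ diverges as $D\to\infty$. The limit of $\GE/\epsilon$ therefore has the unique minimizer
\[
\boxed{\;K^*=K_0+\#\{j:s_j>1\}\;}
\]
which is the number of teacher units that contribute more than $N\log N/(2D)$.
\end{theorem}

For $r=0$ the data distribution is fixed, and $\GE\simeq(K-K_0)\epsilon$. Akaike's formula would give $p_K/(2D)$.

From now on, constants $c,C$ may depend on $B$, $K$, $r$ and the $s_j$, but not on $N$. The symbol $o(\cdot)$ refers to $N\to\infty$.

\subsection{Directions available to a spare unit}

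\begin{lemma}
\label{lem:spare}
Assume (A1).
\begin{enumerate}
\item[(a)] If $\|w\|_\infty,\|w'\|_\infty\le B$, then $\E_Pg_wg_{w'}\le e^{-c|w-w'|^2}$, where $c$ depends only on $B$. In particular $\E_Pg_w\le e^{-c|w|^2}$.
\item[(b)] $T$ contains every non-negative combination of $k$ vectors $f_w$.
\item[(c)] For $0<\rho\le N$ and $L>0$, the cube $\|w\|_\infty\le\sqrt{\rho/N}$ contains a set $\cW$ of at least $(\rho/(5L^2))^{N/2}-r-1$ points, at distance at least $L$ from each other and from $0,w_1,\dots,w_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\psi(w)=\log\E_Pe^{w\cdot v}$. For $\|w\|_\infty\le2B$, its Hessian is the covariance of a mixture of product distributions with fields bounded by $3B$. By the law of total variance it is at least $\cosh^{-2}(3B)I$. Apply strong convexity to
\[
\log\E_Pg_wg_{w'}=\psi(w+w')-\tfrac12\psi(2w)-\tfrac12\psi(2w').
\]
The second claim is the case $w'=0$.

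(b) Multiplying by $1+\delta tg_w$, with $\delta,t>0$, and normalizing adds one hidden unit. Do this $k$ times and differentiate at $\delta=0$.

(c) Take a maximal such set. The balls of radius $L$ about its points and about $0,w_1,\dots,w_r$ cover the cube. Each has volume at most $(2\pi eL^2/N)^{N/2}$, and the cube has volume $(4\rho/N)^{N/2}$.
\end{proof}

Since $\ip{f_w}{f_{w'}}=\operatorname{Cov}_P(g_w,g_{w'})$, weights far from each other and from $0$ give almost orthonormal vectors. By (A4), this applies to $f_{w_1},\dots,f_{w_r}$, with error $e^{-cN}$.

\subsection{Control of cancellations}

We first show that a signed combination of nearby product distributions behaves like a polynomial of low degree, however strongly its terms cancel. The proof uses a multilinear version of the annihilating polynomial from the method of moments (compare \cite{DWYZ}).

\begin{lemma}
\label{lem:flat}
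Let $\|\vartheta\|_\infty\le B$ and $\varphi=\sum_{l=1}^Rz_lQ_{\theta_l}/Q_\vartheta$, where $z_l\in\R$ and $|\tanh\theta_l-\tanh\vartheta|\le\ell$. Let $\varphi^{\le d}$ be the part of degree at most $d$ in the expansion (F2). With norms taken in $L^q(Q_\vartheta)$,
\[
\|\varphi\|_4\le C\|\varphi\|_1,\qquad
\|\varphi-\varphi^{\le d}\|_2\le C2^{-d}\|\varphi\|_1,
\]
where $C$ depends only on $B,R,\ell$.
\end{lemma}

\begin{proof}
We have $Q_{\theta_l}/Q_\vartheta=\prod_i(1+x_{li}\chi_i)$ with $x_{li}=(\tanh\theta_{li}-\tanh\vartheta_i)\cosh\vartheta_i$. Writing $x^A=\prod_{i\in A}x_i$, this gives
\begin{equation}
\hat\varphi(A)=\sum_lz_lx_l^A .
\label{eq:coef}
\end{equation}
Put $y_i=\max_l|x_{li}|$, so that $|y|^2\le R\ell^2\cosh^2B$.

If $|A|\ge R$, choose distinct $i_1,\dots,i_R\in A$. The polynomial
\[
x^{A\setminus\{i_1,\dots,i_R\}}\prod_{l=1}^R(x_{i_l}-x_{l\,i_l})
\]
is multilinear in $x$ and vanishes at each of the vectors $x_l$. Expanding it and using (\ref{eq:coef}),
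\[
|\hat\varphi(A)|\le\sum_{\emptyset\ne J\subseteq\{i_1,\dots,i_R\}}y^J\,|\hat\varphi(A\setminus J)| .
\]
By induction on $|A|$,
\[
|\hat\varphi(A)|\le2^{R|A|}\max_{A'\subseteq A,\ |A'|<R}y^{A\setminus A'}|\hat\varphi(A')| .
\]
Therefore, for every $t\ge1$,
\[
\sum_At^{|A|}\hat\varphi(A)^2\le(4^Rt)^R\prod_i(1+4^Rty_i^2)\,\|\varphi\|_2^2\le C_t\|\varphi\|_2^2 .
\]
By (F2), $\|\varphi\|_4\le C\|\varphi\|_2$. H\"older's inequality $\|\varphi\|_2\le\|\varphi\|_1^{1/3}\|\varphi\|_4^{2/3}$ then gives the first claim. Taking $t=4$ gives the second.
\end{proof}

Put $R=2^{K+1}$. A \emph{near piece of radius $\ell$} is a function $F=P_a\varphi$, with $\varphi$ as in Lemma~\ref{lem:flat} for $\vartheta=\vartheta_a$. We have $\|\varphi\|_1=\sum_v|F(v)|\le\|F\|$, and $P\ge P_a/B$ by (A2). Thus, for every set $G$ of configurations,
\begin{equation}
\|F\mathbf 1_G\|\le C_\ell\,P_a(G)^{1/4}\|F\|,\qquad
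\|F-P_a\varphi^{\le d}\|\le C_\ell\,2^{-d}\|F\| .
\label{eq:near}
\end{equation}
The next lemma confines all cancellation to such pieces.

\begin{lemma}
\label{lem:split}
There is $\ell=\ell(B,K)$ with the following property. For every $Q$ as in (\ref{eq:rbm}), there is a set $H_0$ of hidden states such that
\[
Q-P=(\text{a sum of near pieces of radius }\ell)+\sum_{h\notin H_0}q_hQ_{\theta_h}.
\]
There are at most $R$ terms in all, and each has norm at most $\sqrt2\,\|Q-P\|$. For each $h\in H_0$, the mean $\tanh\theta_h$ is within distance $\ell$ of some $\tanh\vartheta_a$.
\end{lemma}

\begin{proof}
Take scales $1=\ell_1<\dots<\ell_{R^2+1}$ with $\ell_{n+1}\ge2\ell_n$, to be fixed below. The components of $P$ and $Q$ have at most $R$ means in total. So for some $n$, no distance between two of these means lies in $(\ell_n,\ell_{n+1}]$. Being within distance $\ell_n$ is then an equivalence relation. Each class that contains a teacher component contributes a near piece of radius $\ell_n$ to $Q-P$. Let $H_0$ consist of the student states in these classes, and call the remaining terms $q_hQ_{\theta_h}$ \emph{far}.

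For product distributions,
\[
\sum_v\min(Q_\theta,Q_{\theta'})\le\sum_v\sqrt{Q_\theta Q_{\theta'}}\le\exp\big(-|\tanh\theta-\tanh\theta'|^2/8\big).
\]
For components in different classes this is at most $\beta:=e^{-\ell_{n+1}^2/8}$.

Let $F=P_a\varphi$ be a near piece and $F'$ any other term. For every $G$,
\[
|\ip F{F'}|\le\|F\mathbf 1_G\|\,\|F'\|+\|F\|\,\|F'\mathbf 1_{G^c}\| .
\]
If $F'=P_{a'}\varphi'$ is near, take $G=\{P_a\le P_{a'}\}$. Then $P_a(G)\le\beta$ and $P_{a'}(G^c)\le\beta$, and (\ref{eq:near}) applies to both pieces. If $F'=q_hQ_{\theta_h}$ is far, take $G=\{P_a\le Q_{\theta_h}\}$. Then $P_a(G)\le\beta$, and
\[
\|Q_{\theta_h}\mathbf 1_{G^c}\|^2\le B\,Q_{\theta_h}(G^c)\le B\beta\le B\beta\,\|Q_{\theta_h}\|^2 .
\]
Choosing $\ell_{n+1}$ large in terms of $\ell_n$, we obtain $|\ip F{F'}|\le\|F\|\|F'\|/(2R)$ in both cases.

Two far terms are non-negative functions, so their inner product is non-negative. Hence $\|Q-P\|^2$ is at least half the sum of the squared norms of all terms. Take $\ell=\ell_{R^2}$.
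\end{proof}

\subsection{Entropy of the tangent cone}

For $\gamma>0$ and $I\subseteq\{1,\dots,r\}$, let
\[
\cS_I=\{t\in\cS:\ |\ip t{f_{w_j}}|>\gamma\ \text{ for all }j\in I\}.
\]

\begin{lemma}[Sharp entropy bound]
\label{lem:entropy}
Fix $\gamma>0$. For large $N$, the set $\cS_I$ is empty if $|I|>k$. Otherwise
\[
\log\cN\big(\cS_I,\,C/\log N\big)\le\tfrac12(k-|I|)\Delta+C_\gamma N\log\log N .
\]
\end{lemma}

\begin{proof}
Put $\eta=1/\log N$. Every point of $\cS_I$ is a limit of directions $t=(Q-P)/\|Q-P\|$ that satisfy the same strict inequalities, with $Q$ of the form (\ref{eq:rbm}) and $Q\to P$. It suffices to cover these directions by balls of radius $C\eta$. By Lemma~\ref{lem:split}, $t$ is a sum of at most $R$ terms of norm at most $\sqrt2$. Their lengths can be specified to accuracy $\eta$ in $(C/\eta)^R$ ways, so only their directions matter.

\emph{Step 1: the strong units pin down hidden states.}
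The far terms of $Q$ have total mass at most $R\sqrt2\,\|Q-P\|$. The mixtures of a given number of product distributions form a compact set. So (A3) forces $|H_0|>2^{K_0-1}$ when $Q$ is close enough to $P$; for $K_0=0$ this just says that $H_0$ is nonempty. An affine space of dimension $d$ contains at most $2^d$ points of $\{0,1\}^K$. Hence the vectors $(1,h)$, $h\in H_0$, span a space of dimension at least $K_0+1$.

\emph{Step 2: each $j\in I$ pins down a further state.}
Write $g=g_{w_j}$. Since $\sum_vt(v)=0$, we have $\ip t{f_{w_j}}=\ip t{Pg}$, and $\|Pg\|=1$. For $G=\{g>1\}$, both $P(G)$ and $\|Pg\mathbf 1_{G^c}\|^2$ are at most $\E_Pg\le e^{-cN}$. By (\ref{eq:near}), the near pieces contribute $o(1)$ to $\ip t{Pg}$. So there are a far state $h_j$, with fields $\theta=\theta_{h_j}$, and a teacher state $a$ such that
\[
\frac{\gamma}{3R^2}\le\frac{\ip{Q_\theta}{\pi_aP_ag}}{\|Q_\theta\|}=\sum_v\sqrt{\mu\nu},
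\qquad
\mu:=\frac{Q_\theta^2}{P\,\|Q_\theta\|^2},\quad
\nu:=\frac{(\pi_aP_ag)^2}{P}.
\]
Here $\mu$ is a probability distribution. Also $\nu\le\pi_aP_ag^2\le Q_{\vartheta_a+2w_j}$, because the middle expression is proportional to the last and has mass at most $1$.

We have $\log\sqrt{\mu/\nu}=y\cdot v+\text{const}$, where $y=\theta-\vartheta_a-w_j$. Split the sum according to whether this logarithm is above $\lambda$, below $-\lambda$, or in between. Cauchy--Schwarz and (F3) give, for $\lambda\ge1$,
\[
\sum_v\sqrt{\mu\nu}\le2e^{-\lambda}+C\lambda^{1/2}\Big(\sum_i\min\{1,y_i^2\}\Big)^{-1/4}.
\]
Taking $\lambda$ large in terms of $\gamma$, we conclude that $|\tanh\theta_{h_j}-\tanh(\vartheta_a+w_j)|\le C_\gamma$.

Call the states in $H_0\cup\{h_j:j\in I\}$ \emph{pinned}. Each has a reference field, $\vartheta_a$ or $\vartheta_a+w_j$, whose mean is within distance $C_\gamma$ of its own. Call a site $i$ \emph{tame} if, for every pinned state, these two means differ at $i$ by at most $(\log N)/\sqrt N$. At most $C_\gamma N/\log^2N$ sites are not tame. The reference fields are bounded by $2B$, so at a tame site the fields themselves differ by at most $C(\log N)/\sqrt N$.

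We claim that the vectors $(1,h_j)$, $j\in I$, are linearly independent modulo the span in Step~1. Otherwise
\[
\sum_{j\in I}\alpha_j(1,h_j)=\sum_{h\in H_0}\alpha'_h(1,h)
\]
with $|\alpha|=1$. We may take $|\alpha'|\le C$, since there are finitely many configurations of states. The fields $\theta_h$ satisfy the same relation. Comparing them with the reference fields, we find $x\in\operatorname{span}\{\vartheta_a\}$ such that $\sum_j\alpha_jw_j-x$ is $O((\log N)/\sqrt N)$ at tame sites and $O(1)$ elsewhere. Its squared norm is $o(N)$, contradicting (A4). Thus
\begin{equation}
\dim\operatorname{span}\{(1,h):h\text{ pinned}\}\ge K_0+|I|+1 .
\label{eq:rank}
\end{equation}
In particular $|I|\le k$.

\emph{Step 3: covering the near pieces.}
Take $d=\lceil\log N\rceil$. By (\ref{eq:near}), each near piece of $t$ is within $\eta$ of $P_a\varphi^{\le d}$. By (\ref{eq:coef}), this truncation is a polynomial of degree $d+1$ in the $R(N+1)$ variables $z_l,x_{li}$. Lemma~\ref{lem:poly} covers its directions to accuracy $\eta$ by $e^{CN\log\log N}$ points.

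\emph{Step 4: rounding the far terms.}
First clip the fields to $[-\log N,\log N]$. To bound the effect on a direction, let $u=\exp\sum_i(\theta_iv_i-|\theta_i|)$, and let $u'$ be the same function for the clipped fields. Then $0\le u\le u'$, with $u=u'$ unless some clipped site has $\theta_iv_i<0$. Flipping that spin multiplies $u'$ by $N^2$ and changes $P$ by a factor at most $e^{2B}$. Summing over sites,
\[
\|u'-u\|^2\le e^{2B}N^{-3}\|u'\|^2 .
\]

Next we round at random, a standard way to construct nets (see, e.g., \cite{Livshyts}). For $J\subseteq\{0,1\}^K$, let $\mathcal A_J\subseteq\R^J$ be the space of restrictions to $J$ of affine functions of $h$. It has dimension at most $K+1$; fix an orthonormal basis of it. If $J_i$ is the set of states not clipped at site $i$, then $(\theta_{hi})_{h\in J_i}\in\mathcal A_{J_i}$. Round each coordinate of this vector in the chosen basis to an adjacent multiple of $\delta=\eta/\sqrt N$, independently and with mean error zero.

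This multiplies the clipped function $u'_h$ by a constant times $e^{X_h(v)}$. For each $v$, the variable $X_h(v)$ is a sum of $N$ independent centered terms bounded by $\delta\sqrt{K+1}$. Hoeffding's lemma and Jensen's inequality give
\[
\E\big(e^{X_h(v)}-1\big)^2\le e^{2(K+1)\eta^2}-1\le C\eta^2 .
\]
Hence $\E\sum_h\|u'_he^{X_h}-u'_h\|^2/\|u'_h\|^2\le C\eta^2$. Some outcome therefore changes all far directions by at most $C\eta$.

\emph{Step 5: counting the outcomes.}
There are at most $C^N$ choices for the pinned states, their references, the tame sites and the signed clipping patterns. Fix them. A site that is not tame has at most $(C\log N/\delta)^{K+1}\le N^C$ outcomes. Together these sites contribute $O_\gamma(N/\log N)$ to the logarithm of the count.

At a tame site, $J_i$ contains all pinned states. By (\ref{eq:rank}), restriction from $\mathcal A_{J_i}$ to the pinned states has a kernel of dimension at most $k-|I|$. The value of this restriction is prescribed to accuracy $C(\log N)/\sqrt N$, and only finitely many such linear maps occur. So the vector to be rounded lies in a fixed box with at most $k-|I|$ sides of length $C\log N$ and all other sides of length $C(\log N)/\sqrt N$. Comparing volumes, the number of outcomes at this site is at most
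\[
N^{(k-|I|)/2}\,(C\log N/\eta)^{K+1}.
\]
Multiplying over sites and combining with Step~3 proves the lemma.
\end{proof}

\subsection{Decomposition of GE and the optimal cutoff}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K<K_0$, then $P\notin\M_K$ by (A3), and ME stays bounded away from zero as $D\to\infty$.

Now let $K=K_0+k$. For $I\subseteq\{1,\dots,r\}$ with $|I|\le k$, put
\[
f^*_I=\sum_{j\in I}\sqrt{s_j\Delta}\,f_{w_j},\qquad
V(I)=\sum_{j\in I}s_j+k-|I| .
\]
Let $\kappa=\min(k,k_*)$. The unique maximizer of $V$ is $I_0=\{1,\dots,\kappa\}$, and $V(I_0)=\sum_{j\le k}\max(s_j,1)$.

\emph{Lower bound on $\Psi$.}
Apply Lemma~\ref{lem:spare}(c) with $\rho=N$ and $L=\log N$. Then $\log|\cW|\ge(1-o(1))\Delta/2$. The vectors $f_w$, for $w\in\cW\cup\{w_1,\dots,w_r\}$, are orthonormal up to errors $e^{-c\log^2N}$ in each inner product.

If $k>\kappa$, take $k-\kappa$ disjoint groups in $\cW$, each of size $\lfloor|\cW|/k\rfloor$. Let $w'_l$ maximize $\ip Z{f_w}$ in group $l$. By (F1), $\E\ip Z{f_{w'_l}}\ge(1-o(1))\sqrt\Delta$. The vector $f^*_{I_0}+\sqrt\Delta\sum_lf_{w'_l}$ lies in $T$ by Lemma~\ref{lem:spare}(b). Evaluating $\Psi$ there gives
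\begin{equation}
\E\Psi(\Pi)\ge V(I_0)\Delta-o(\Delta).
\label{eq:lower}
\end{equation}

\emph{Upper bound on $\Psi$.}
Let $\gamma\to0$ so slowly that Lemma~\ref{lem:entropy} still holds, with remainder $o(\Delta)$. Let $U$ be the span of $f_{w_1},\dots,f_{w_r}$ and the deterministic vector $\E\Pi$. Write $f=f^\parallel+f^\perp$ for the decomposition along $U$ and $U^\perp$.

For $f\in T$, let $I=I(f)=\{j:|\ip f{f_{w_j}}|>\gamma\|f\|\}$. Then $|I|\le k$, and
\begin{equation}
|\ip{f^*-f^*_I}f|\le C\gamma\sqrt\Delta\,\|f\| .
\label{eq:signal}
\end{equation}
For $f\neq0$, let $t'$ be the point nearest to $t=f/\|f\|$ in the net of $\cS_I$ supplied by Lemma~\ref{lem:entropy}. Let $M_I$ be the largest positive part of $\ip Z{t'^\perp}/\|t'^\perp\|$ over that net, ignoring zero denominators. Then
\[
\ip Zt\le\|Z^\parallel\|+M_I\big(\|t^\perp\|+C/\log N\big)+\ip Z{t-t'} .
\]
The first term has second moment at most $r+1$. For a net of $n$ points, the union bound gives $\E(M_I-\sqrt{2\log n})_+^2\le2$. By (F1) and (\ref{eq:crude}), the supremum of the last term has second moment $O(\Delta/\log^2N)$. Hence there is a random variable $\xi\ge0$ with $\E\xi^2=o(\Delta)$ such that, for all $f\in T$,
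\[
\ip Zf\le\sqrt{(k-|I|)\Delta}\,\|f^\perp\|+\xi\|f\| .
\]
Add (\ref{eq:signal}), absorb its error into $\xi$, and complete the two squares:
\begin{equation}
\Psi(f)\le V(I)\Delta-\|f^\parallel-f^*_I\|^2-\Big(\|f^\perp\|-\sqrt{(k-|I|)\Delta}\Big)^2+2\xi\|f\|+o(\Delta).
\label{eq:upper}
\end{equation}

\emph{Data bias and variance.}
By (\ref{eq:sup}) and (\ref{eq:crude}), $\E\|\Pi\|^2=O(\Delta)$, so $\E\,\xi\|\Pi\|=o(\Delta)$. Put $f=\Pi$ in (\ref{eq:upper}) and compare with (\ref{eq:lower}). With $I=I(\Pi)$,
\begin{equation}
\E\Big[\big(V(I_0)-V(I)\big)\Delta+\|\Pi^\parallel-f^*_I\|^2+\Big(\|\Pi^\perp\|-\sqrt{(k-|I|)\Delta}\Big)^2\Big]=o(\Delta).
\label{eq:rigid}
\end{equation}
All three terms are non-negative. So $I=I_0$ with probability $1-o(1)$, and
\[
\E\|\Pi^\parallel-f^*_{I_0}\|^2=o(\Delta),\qquad
\E\|\Pi^\perp\|^2=(k-\kappa)\Delta+o(\Delta).
\]
Since $\E\Pi\in U$, we have $\E\Pi=\E\Pi^\parallel$, which is within $o(\sqrt\Delta)$ of $f^*_{I_0}$. Therefore
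\[
\|\E\Pi-f^*\|^2=\Delta\sum_{j>\kappa}s_j+o(\Delta),\qquad
\E\|\Pi-\E\Pi\|^2=(k-\kappa)\Delta+o(\Delta).
\]

\emph{Model error.}
We have $\dist(f^*,T)^2=\|f^*\|^2-\max_{f\in T}(2\ip{f^*}f-\|f\|^2)$, and a maximizer has $\|f\|\le\|f^*\|$. By (\ref{eq:signal}), the maximum is at most
\[
\max_{|I|\le k}\|f^*_I\|^2+o(\Delta)=\Delta\sum_{j\le k}s_j+o(\Delta).
\]
This value is reached, up to $o(\Delta)$, at $f^*_{\{1,\dots,\min(k,r)\}}\in T$. So $\dist(f^*,T)^2=\Delta\sum_{j>k}s_j+o(\Delta)$.

Proposition~\ref{prop:limit} now gives (\ref{eq:main}). The limit of $\GE/\epsilon$ is $\sum_{j>\kappa}s_j+k-\kappa$. It decreases strictly up to $k=k_*$ and increases strictly afterwards.
\end{proof}

\begin{remark}[Ties and negative data bias]
The data bias in (\ref{eq:main}) is non-negative although $\M_K$ is not e-flat. This can fail when two strengths coincide. Let $P$ be uniform, let $w_1,w_2\in\{-1,1\}^N$ be orthogonal, and take $s_1=s_2=s>1$ and $k=1$. Equation (\ref{eq:rigid}) still holds, and shows that $\Pi$ is close to $f^*_{\{1\}}$ or to $f^*_{\{2\}}$. The symmetry $v_i\mapsto w_{1i}w_{2i}v_i$ makes the two equally likely. Thus $\ME\simeq s\epsilon$, $\VA\simeq s\epsilon/2$ and $\DB\simeq-s\epsilon/2$. This is an explicit instance of the obstruction discussed in \cite{Kim}.
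\end{remark}

\begin{remark}[Latent class models]
For $K_0=0$, the theorem also holds for mixtures of $K+1$ product distributions, with the product in (\ref{eq:teacher}) replaced by $1+\sum_j\sqrt{2s_j\epsilon}\,g_{w_j}$. This model has a polynomial parametrization of the same size, and Lemma~\ref{lem:spare}(b) holds for it. Its components are indexed by $h\in\{0,e_1,\dots,e_K\}$, on which every field is affine. Lemmas~\ref{lem:split} and~\ref{lem:entropy} apply because they never use the form of the weights $q_h$.
\end{remark}

\subsection{Three-regime structure of penalized likelihood}

Fix $K_{\max}>K_0+r$. Let $\hat K$ maximize $2\Lambda_K-\lambda p_K$ over $0\le K\le K_{\max}$. The reference $P$ in $\Lambda_K$ does not affect this choice.

\begin{proposition}
\label{prop:phase}
Assume (A1)--(A4). Let $\lambda$ depend only on $N$, with $\lambda/\log N\to\tau\notin\{1,s_1,\dots,s_r\}$. With probability tending to one as $D\to\infty$ and then $N\to\infty$:
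\begin{enumerate}
\item[(R1)] (\textbf{retain-all}) If $\tau<1$, then $\hat K=K_{\max}$.
\item[(R2)] (\textbf{interior}) If $1<\tau<s_1$, then $\hat K=K_0+\#\{j:s_j>\tau\}$.
\item[(R3)] (\textbf{collapse}) If $\tau>\max(1,s_1)$, then $\hat K=K_0$.
\end{enumerate}
In particular, $\hat K=K^*$ if $\tau>1$ and no $s_j$ lies in $(1,\tau)$.
\end{proposition}

\begin{proof}
For $K<K_0$ we have $\Lambda_K\le-c_PD$ with probability tending to one, so these sizes are not selected. For $K=K_0+k$, the limit of $2\Lambda_K$ is $\|\Pi\|^2$. By (\ref{eq:lower}) and (\ref{eq:upper}), its mean is $\Delta\sum_{j\le k}\max(s_j,1)+o(\Delta)$. By (\ref{eq:sup}) and (F1), $\|\Pi\|$ has variance at most $1$. So unit number $K_0+k$ changes the criterion by $(\max(s_k,1)-\tau)\Delta+o(\Delta)$ in probability.
\end{proof}

Akaike's criterion has $\lambda=2$ and lies in (R1). Schwarz's criterion has $\lambda=\log D$. It selects $K_0$, because $\Lambda_K$ is bounded in probability as $D\to\infty$ for each $K\ge K_0$.

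\subsection{Wide machines and polynomial sample sizes}

The excess over Akaike's value is not confined to fixed $K$ or to the iterated limit. In this subsection $r=0$, so that $P_D=P$.

\begin{proposition}
\label{prop:wide}
Assume only (A1), and let $K_0<K\le N^B$ depend on $N$. Then
\[
(1-o(1))(K-K_0)\le\lim_{D\to\infty}\GE/\epsilon\le C_BK .
\]
\end{proposition}

\begin{proof}
The limit equals $\E\|\Pi\|^2/\Delta$. The upper bound is (\ref{eq:crude}). The proof of (\ref{eq:lower}) gives $\E\|\Pi\|^2\ge(1-o(1))k\Delta$, since $\log k=o(\Delta)$ and $ke^{-c\log^2N}\to0$.
\end{proof}

\begin{proposition}
\label{prop:finite}
Assume (A1) and (A2), and fix $K>K_0$. If $N\to\infty$ with $D\ge N^8$, then with probability tending to one,
\[
2\Lambda_K\ge(1-o(1))\,(K-K_0)\,N\log\min\{N,\log D\}.
\]
\end{proposition}

\begin{proof}
Put $\rho_0=\min\{N,\log D\}$. Apply Lemma~\ref{lem:spare}(c) with $\rho=\rho_0/\log\rho_0$ and $L=\log\rho_0$. We obtain $k=K-K_0$ disjoint groups of $e^H$ weights each, where $H=(1-o(1))\frac N2\log\rho_0$. For distinct weights among them, $\E_Pg_wg_{w'}=o(1)$ and $\E_Pg_w=o(1)$.

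Hoeffding's lemma in each component, Jensen's inequality and (A2) give $\E_Pg_w^q\le B^{q/2}e^{q^2\rho/2}=D^{o(1)}$ for each fixed $q$. Hence $\tilde g_w=\min(g_w,D^{1/100})$ is within $1/D$ of $g_w$ in $L^2(P)$. Put
\[
S_w=D^{-1/2}\sum_{n\le D}\big(\tilde g_w(v^n)-\E_P\tilde g_w\big).
\]
On one group, $\Phi(x)=H^{-1}\log\sum_we^{Hx_w}$ is within $1$ of $\max_wx_w$. If $\phi$ has three bounded derivatives, the third derivative of $\phi\circ\Phi$ in a direction $y$ is at most $CH^2\|y\|_\infty^3$. Following Lindeberg, replace the summands of $S$ one at a time by Gaussian vectors with the same covariance. This changes $\E\phi(\Phi(S))$ by at most
\[
CH^2\big(D^{3/100}+H^{3/2}\big)D^{-1/2}=o(1).
\]
Take for $\phi$ a smooth step and apply (F1). With probability tending to one, each group $l$ contains a weight $w'_l$ with $S_{w'_l}\ge(1-o(1))\sqrt{2H}$. Hoeffding's inequality and a union bound also give $\sum_n\tilde g_w(v^n)^2\le(1+o(1))D$ for all $w$ in the groups.

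Let $t=\sqrt{2H/D}$ and $Q\propto P\prod_l(1+tg_{w'_l})$. By the moment and correlation bounds, the logarithm of the normalizing constant is at most $t\sum_l\E_Pg_{w'_l}+o(t^2)$. Since $\log(1+tg)\ge t\tilde g-t^2\tilde g^2/2$,
\[
\Lambda_K\ge t\sqrt D\sum_lS_{w'_l}-(1+o(1))\,kDt^2/2\ge(1-o(1))\,kH .\qedhere
\]
\end{proof}

For product data, $\E\Lambda_0\le N$, by bounding each one-site divergence by its $\chi^2$ divergence. So Akaike's criterion adds spurious hidden units with probability tending to one already at polynomial sample sizes.

\section{Information-theoretic interpretation}
\label{sec:it}

Two readings help to explain the value of the floor. Neither is used in the proofs.

\subsection{Hidden units as codewords}

Specifying $N$ bounded weights to accuracy $N^{-1/2}$ takes about $\frac12N\log N$ nats. Lemmas~\ref{lem:spare} and~\ref{lem:entropy} show that this is the accuracy at which two rarely active units become distinguishable. A spare unit thus offers a codebook of about $e^{\Delta/2}$ almost orthogonal signals, and maximum likelihood acts as its decoder. The sample carries $Ds_j\epsilon=s_j\Delta/2$ nats about the $j$th weak unit. The condition $s_j>1$ says that this exceeds the logarithm of the codebook size. Below the threshold the decoder returns an unrelated codeword. The missed signal is then data bias, and the false one is variance.

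\subsection{Comparison with Bayesian coding}

Take $r=0$. To leading order, each spare unit shortens the description of the training set by $\Delta/2$ nats, and lengthens that of a fresh sample of the same size by as much. Under the standard hypotheses of singular learning theory, the Bayes predictive distribution has GE at most $(p_K+o(1))/(2D)$ as $D\to\infty$ \cite[Chs.~6--7]{Watanabe}. The ratio of the two errors therefore grows at least like $\frac{K-K_0}{K+1}\log N$.

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:main} derives, for a teacher--student RBM, a U-shaped curve of the kind observed in \cite{KLJB}. It also identifies each term of the decomposition in \cite{Kim} with a set of hidden units. Model error comes from teacher units for which the student has no room. Data bias comes from teacher units for which it has room but too little evidence. Variance comes from student units spent on noise. Three limitations point to further work.

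\paragraph{Joint limits.}
The exact formulas take $D\to\infty$ before $N\to\infty$. Proposition~\ref{prop:finite} suggests that $\log N$ should in general be replaced by $\log\min\{N,\log D\}$. We have proved this only as a lower bound on the likelihood gain, and not for the GE.

\paragraph{Many hidden units.}
For $2K_0<K\le N^B$, Proposition~\ref{prop:wide} determines the order of the GE but not its constant. The constants in Lemma~\ref{lem:flat} grow too quickly with the number of components to treat $K$ proportional to $N$.

\paragraph{Training dynamics.}
Our results concern the global maximizer of the likelihood. A local algorithm may find neither a true weak unit nor the best spurious one, so the floor for gradient-based training may be different.

\begin{thebibliography}{99}
\small

\bibitem{Akaike} H.~Akaike. A new look at the statistical model identification. \emph{IEEE Trans. Automat. Control} 19 (1974), 716--723.

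\bibitem{APO} S.~Amari, H.~Park and T.~Ozeki. Singularities affect dynamics of learning in neuromanifolds. \emph{Neural Comput.} 18 (2006), 1007--1065.

\bibitem{Aoyagi} M.~Aoyagi. Stochastic complexity and generalization error of a restricted Boltzmann machine in Bayesian estimation. \emph{J. Mach. Learn. Res.} 11 (2010), 1243--1272.

\bibitem{AS} G.~Aubrun and S.~Szarek. \emph{Alice and Bob Meet Banach}. AMS, 2017.

\bibitem{Chernoff} H.~Chernoff. On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25 (1954), 573--578.

\bibitem{DG} D.~Dacunha-Castelle and E.~Gassiat. Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. \emph{Ann. Statist.} 27 (1999), 1178--1209.

\bibitem{DWYZ} N.~Doss, Y.~Wu, P.~Yang and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51 (2023), 62--95.

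\bibitem{Drton} M.~Drton. Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37 (2009), 979--1012.

\bibitem{Fukumizu} K.~Fukumizu. Generalization error of linear neural networks in unidentifiable cases. In \emph{Algorithmic Learning Theory}, Springer, 1999.

\bibitem{GvH} E.~Gassiat and R.~van Handel. The local geometry of finite mixtures. \emph{Trans. Amer. Math. Soc.} 366 (2014), 1047--1072.

\bibitem{Hartigan} J.~A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In \emph{Proc. Berkeley Conf. in Honor of J.~Neyman and J.~Kiefer}, Vol.~II, 1985, 807--810.

\bibitem{Heskes} T.~Heskes. Bias/variance decompositions for likelihood-based estimators. \emph{Neural Comput.} 10 (1998), 1425--1433.

\bibitem{Kim} G.~Kim. Information-geometric decomposition of generalization error in unsupervised learning. arXiv:2604.12340, 2026.

\bibitem{KLJB} G.~Kim, H.~Lee, J.~Jo and Y.~Baek. Tradeoff of generalization error in unsupervised learning. \emph{J. Stat. Mech.} (2023), 083401.

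\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Livshyts} G.~V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. \emph{J. Anal. Math.} 145 (2021), 257--306.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PWB} A.~Perry, A.~S. Wein and A.~S. Bandeira. Statistical limits of spiked tensor models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020), 230--264.

\bibitem{Rogozin} B.~A. Rogozin. On the increase of dispersion of sums of independent random variables. \emph{Theory Probab. Appl.} 6 (1961), 97--99.

\bibitem{Tulinski} T.~Tulinski, S.~Cocco, R.~Monasson and J.~Fernandez-de-Cossio-Diaz. Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031, 2026.

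\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.

\bibitem{Watanabe} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\end{thebibliography}

\end{document}
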